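# The indexing horizon of permutation networks: sharp limits on working memory for long sparse sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyperdimensional computing stamps the items of a sequence with the powers of one permutation of $N$ neurons. Existing capacity theory assumes that these keys stay independent for about $N$ steps. We determine how much further sequence indexing can go in linear, noiseless networks whose recurrent matrix is a permutation, or any other rational matrix of finite order. Write $L=\sqrt{N\ln N}$ and fix $\delta>0$. The best orthogonal network of this kind generates $\exp((1+o(1))\epsilon L)$ consecutive keys with overlaps at most $\epsilon$, for $N^{-1/2+\delta}\le\epsilon<1$. For permutations with bipolar codes and fixed $\epsilon$, we find the exact, smaller constant. The longest window in which a linear threshold readout can recall every sequence of at most $n\le N^{1/2-\delta}$ events has length $\exp((1+o(1))L/n)$.

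For $n=N^\alpha$ randomly timed events there is a transition at $\alpha=1/2$. For $1/2<\alpha<1$, a bipolar permutation network reaches the window length $\exp((1-o(1))N/2n)$ predicted for independent keys. For $\alpha<1/2$ that prediction fails for every readout, and the optimal length is $\exp((1-2\alpha+o(1))L)$.

# 1 Introduction

Vector symbolic architectures (VSAs) store a sequence by binding each item to a time-stamp key and adding the results (Plate, 2003; Kanerva, 2009). Frady, Kleyko and Sommer (2018) cast this operation as a recurrent network with orthogonal weights, and found that the standard VSA models share one readout sensitivity. For a sparse sequence with $n$ events among $M$ time steps, the sensitivity is $\sqrt{N/n}$, whatever the value of $M$. Their theory assumes that the keys stay independent for $O(N)$ steps. They caution that it must fail on very long sequences, because the keys recur, and they leave open where this happens.

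Later rigorous analyses of permutation indexing use a cyclic shift, which repeats after $N$ steps (Thomas et al., 2021; Clarkson et al., 2023). Guarantees for $M\gg N$ exist for orthogonal matrices with random eigenvalues (Charles et al., 2014, 2017). They do not cover permutations, which are attractive on long sequences because they accumulate no rounding error.

A permutation with cycles of distinct prime lengths can have period $\exp((1+o(1))\sqrt{N\ln N})$ (Landau, 1903). The same residue principle underlies models of grid cells (Fiete et al., 2008), residue hyperdimensional computing (Kymn et al., 2025), and the Chinese remainder designs of group testing and sparse Fourier analysis (Eppstein et al., 2007; Iwen, 2010). Bailey et al. (2012) optimized such designs over pairwise coprime moduli. A general network has much more freedom. Its cycle lengths can share factors, its code vector is arbitrary, and its readout can cancel crosstalk with signed weights.

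Here we prove limits that allow all of this freedom, and match them in the leading constant. The main tool is an identity that writes the newest key as a combination of older keys with small total weight. For real codes and for worst-case recall, the matching construction is the known Chinese remainder design, and our contribution is the converse. The bipolar optimum and the transition for random sequences are, to our knowledge, also new.

# 2 Results

## 2.1 Indexing sparse sequences with digital networks

**Network model:**
We use the linear, noiseless reset memory of Frady et al. (2018, Section 2.3.2), with one input symbol. The network starts at $x(0)=0$ and evolves by
$$x(m)=Wx(m-1)+\Phi a(m),\qquad a(m)\in\{0,1\},$$
where $\Phi\in\mathbb R^N$ is a nonzero code vector. If $E\subseteq\{0,\dots,M-1\}$ is the set of lookback times of the events, the final state is
$$x=\sum_{t\in E}W^t\Phi. \tag{1}$$

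We call $W$ *digital* if it has rational entries and finite order. Permutations and signed permutations are digital. So is every invertible integer matrix with bounded powers. The code is *bipolar* if $\Phi\in\{-1,+1\}^N$.

**Types of readout:**
A *linear readout* reports an event at lookback $K$ when $V(K)^\top x\ge\theta_K$. The vectors $V(K)$ and thresholds $\theta_K$ are arbitrary, so the Wiener filter is included. The *VSA readout* is the case $V(K)=W^K\Phi$.

**Conventions:**
Throughout, $L=\sqrt{N\ln N}$, $u_+=\max(u,0)$, $p$ denotes a prime, and $\delta\in(0,1/2)$ is fixed. Limits are taken as $N\to\infty$. Error terms are uniform over the networks.

**The prime-cycle network:**
Give $W$ one cycle of length $p$ for each prime in $(Y/\ln N,Y]$, and let it fix the remaining neurons. By the prime number theorem, we can take $Y=(1-o(1))L$. The number $r$ of these primes and the smallest one, $p_0$, satisfy
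$$r=(2+o(1))\sqrt{N/\ln N},\qquad \ln p_0=(\tfrac12+o(1))\ln N. \tag{2}$$
In particular, $r\ln p_0=(1+o(1))L$. Let $\Phi$ have a single 1 on each prime cycle and zeros elsewhere. Then $\langle W^K\Phi,W^t\Phi\rangle$ counts the chosen primes that divide $t-K$.

**Legendre codes:**
On a cycle of odd prime length $p$, a bipolar alternative is the Legendre symbol $\chi$, with its zero entry replaced by $+1$. Its periodic autocorrelation at a shift $j\not\equiv0$ is
$$-1+\chi(j)+\chi(-j)\in\{-3,-1,1\}, \tag{3}$$
and equals $-1$ when $p\equiv3\pmod4$. Its Fourier coefficients are $1$ and $1\pm g$, where the Gauss sum $g$ has modulus $\sqrt p$. None vanishes, so a fixed linear map converts the Legendre state to the state of the prime-cycle network. Every linear readout of that network is therefore also available with a bipolar code.

## 2.2 The number of nearly orthogonal keys

For orthogonal $W$, two keys that are $K$ steps apart have overlap
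$$c(K)=\langle\Phi,W^K\Phi\rangle/\|\Phi\|^2 .$$
The *indexing horizon* $T_\epsilon$ is the largest $T$ such that $|c(K)|\le\epsilon$ for $1\le K<T$.

**Theorem 1 (real codes).** *Uniformly for $N^{-1/2+\delta}\le\epsilon<1$, the maximum of $\ln T_\epsilon$ over orthogonal digital matrices and real code vectors is $(1+o(1))\epsilon L$. The prime-cycle network attains this value.*

For attainment, note that a positive integer below $p_0^{\epsilon r}$ is divisible by fewer than $\epsilon r$ of the chosen primes. The converse is proved in Methods 4.3.

A bipolar code must give each cycle an energy equal to its length. It can balance different primes only by repeating short cycles a whole number of times. To express the cost of this restriction, define
$$H(\mu)=\sum_{j\ge1}\Big(\frac1{j-\mu}-\frac1j\Big),\qquad b(\epsilon)=\max_{0\le\mu\le\epsilon}\sqrt{(\epsilon-\mu)H(\mu)}. \tag{4}$$

**Theorem 2 (bipolar codes).** *For fixed $0<\epsilon<1$, the maximum of $\ln T_\epsilon$ over permutations and bipolar code vectors is $(b(\epsilon)+o(1))L$.*

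The proof is in Methods 4.4. Since $H(\mu)\sim\pi^2\mu/6$ near zero,
$$b(\epsilon)/\epsilon\to\pi/\sqrt{24}\approx0.641\qquad(\epsilon\to0).$$

**A finite example:**
Use Legendre codes on the 30 primes from 251 to 431, so that $N=10{,}138$. A positive lag below $251\cdot257\cdot263\cdot269\cdot271\cdot277$ is divisible by at most five of them. By (3), its overlap has magnitude at most $(2081+25)/10138<0.21$. This gives more than $3.4\times10^{14}$ keys. The cyclic shift on the same neurons gives at most $10{,}138$.

## 2.3 Recall of every sparse sequence

Large overlaps need not defeat a linear readout, which can subtract the crosstalk from neighboring keys. The next result shows that such subtraction gains nothing in the leading term.

**Theorem 3 (linear readout).** *Let $M^*(N,n)$ be the largest $M$ for which some digital network, code vector and linear readout recover every $E$ with $|E|\le n$. Uniformly for $1\le n\le N^{1/2-\delta}$,*
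$$\ln M^*(N,n)=(1+o(1))\,L/n. \tag{5}$$
*The prime-cycle network attains this value with the VSA readout.*

For attainment, take $M=\lfloor p_0^{r/n}\rfloor$ and threshold $r$. An event contributes $r$ at its own position and less than $r/n$ at every other position. The converse is proved in Methods 4.3.

**Analog inputs:**
The compressed sensing theory of Charles et al. (2014) obtains a restricted isometry with order $n\ln^4M$ neurons. For digital networks, the dependence on $n$ must be quadratic in the following sense.

**Corollary.** *Let $W$ be orthogonal and digital, $\|\Phi\|=1$, and $3\le n\le N^{1/2-\delta}$. Suppose that*
$$\Big\|\sum_{K=0}^{M-1}a_KW^K\Phi\Big\|^2\le2\sum_Ka_K^2$$
*for all real $a$ with at most $n$ nonzero entries. Then $N\ln N\ge(\tfrac14-o(1))\,n^2\ln^2M$.*

## 2.4 Recall of random sparse sequences

Now let $E$ be a uniformly random set of $n$ lookback times. This is the sparse input model of Frady et al. (2018), conditioned on the number of events. With Gaussian crosstalk, sensitivity $\sqrt{N/n}$ and a threshold just below the signal, a false alarm has probability $\exp(-(1-o(1))N/2n)$. Independent keys therefore predict recall of the whole sequence up to $\ln M\approx N/2n$.

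**Theorem 4 (random events).** *Fix $\alpha$ and $0<\gamma<1$. Let $n=N^{\alpha+o(1)}$ and $M\ge N$.*

*(a) Suppose $0\le\alpha<1/2$. If $\ln M\le(1-2\alpha-\gamma)L$, the prime-cycle network with VSA readout recovers $E$ with probability tending to one. Conversely, take any digital network, any code vector, and any decoder that maps the state to a list of $n$ times. With probability tending to one, the fraction of events on the list is less than*
$$(1-2\alpha+\gamma)\,L/\ln M. \tag{6}$$

*(b) Suppose $1/2<\alpha<1$. If $\ln M\le(1-\gamma)N/2n$, a bipolar permutation network with VSA readout recovers $E$ with probability tending to one. If $\ln M\ge(N/n)\ln N$, the probability of recovery tends to zero for every permutation network and every decoder.*

The proof is in Methods 4.5. In regime (b), a designed permutation reaches the independent-key prediction. In regime (a), at the length that this prediction allows, every digital network locates only a vanishing fraction of the events.

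# 3 Discussion

## 3.1 Consequences for VSA models

**The models differ on long sequences:**
Fourier holographic representations use $N/2$ planar rotations. With independent uniform angles and equal amplitudes, Hoeffding's inequality gives $\Pr(|c(K)|>\epsilon)\le2e^{-\epsilon^2N/4}$. Some choice of angles thus has $T_\epsilon\ge\frac12e^{\epsilon^2N/4}$. Theorem 1 limits permutations to the exponent $\sqrt{\epsilon^2N\ln N}$, roughly the square root of this one. The common performance found by Frady et al. (2018) does not extend to the indexing horizon.

**The period overstates the usable length:**
The keys become confusable as soon as cycles carrying a fraction $\epsilon$ of the energy return together. For small fixed $\epsilon$, this occurs after a small power of the longest possible period. The horizon can still exceed every polynomial in $N$, with the same number of connections as a cyclic shift.

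## 3.2 Survey of the limits

| Task | Networks | Range | Optimal log length, to leading order |
|---|---|---|---|
| Overlaps at most $\epsilon$ | orthogonal digital | $N^{-1/2+\delta}\le\epsilon<1$ | $\epsilon L$ |
| Overlaps at most $\epsilon$ | bipolar permutation | $\epsilon$ fixed | $b(\epsilon)L$ |
| All sequences, linear readout | digital | $n\le N^{1/2-\delta}$ | $L/n$ |
| Random sequences, any readout | digital | $\alpha<1/2$ | $(1-2\alpha)L$ |
| Random sequences, any readout | permutation | $1/2<\alpha<1$ | between $N/2n$ and $(N/n)\ln N$ |

Table 1: **Limits of sequence indexing in linear, noiseless networks.**

The last row has a logarithmic gap. We have also not determined the behavior at $\alpha=1/2$, or the optimum for worst-case sequences with nonlinear readout. The constructions assume exact updates and do not address noise that accumulates at every step.

# 4 Methods

## 4.1 The spectrum of a digital matrix

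A digital matrix is diagonalizable, and its eigenvalues are roots of unity. Let $\mathcal O$ be the set of their orders. The characteristic polynomial is rational, so it is divisible by the cyclotomic polynomial of each $d\in\mathcal O$. With $\varphi$ denoting Euler's function,
$$\sum_{d\in\mathcal O}\varphi(d)\le N. \tag{7}$$
Factor the order of $W$ as $\prod_pq_p$, where $q_p>1$ is a power of $p$. The following estimates are classical (Landau, 1903; Levitt and Nicolas, 1998).

**Lemma 1.** *For large $N$, $\sum_{d\in\mathcal O}d\le2N\ln N\le N^2$. The order of $W$ has at most $(2+o(1))\sqrt{N/\ln N}$ distinct prime factors, and*
$$\sum_pq_p\le3N,\qquad\sum_p\ln q_p\le(1+o(1))L.$$

*Proof.* If $d$ has $j$ distinct prime factors, then $d/\varphi(d)\le j+1$ and $2^{j-1}\le\varphi(d)\le N$. Together with (7), this gives the first claim.

Assign each $q_p$ to an order $d$ that it divides. A product of integers that are at least 2 is at least their sum, and only $q_p=2$ has $\varphi(q_p)=1$. Hence $\sum_p\varphi(q_p)\le N+1$. It follows that $\sum_pq_p\le3N$ and $\sum_p(p-1)\le N+1$. The first $j$ primes sum to $(\frac12+o(1))j^2\ln j$, which bounds the number $j$ of prime factors. Finally, concavity gives $\sum_p\ln q_p\le j\ln(3N/j)$, and this expression increases with $j$ in the relevant range. ∎

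Let $P(Q)$ be the spectral projector onto the eigenvalues $\zeta$ with $\zeta^Q=1$. It is an exact average of rather few powers of $W^Q$, even when the period of $W^Q$ is enormous.

**Lemma 2.** *For large $N$ and every integer $Q\ge1$, there are weights $0\le\pi_t\le1/N$ with sum 1 such that*
$$P(Q)=\sum_{t=1}^{N^7}\pi_tW^{tQ}.$$

*Proof.* Let $\mathcal Z$ be the set of eigenvalues of $W^Q$ other than 1. The ratio $\xi$ of two distinct elements of $\mathcal Z\cup\{1\}$ has order at most $N^4$. Therefore $|\sum_{t=1}^{N^6}\xi^t|\le N^4/2$.

Suppose that zero is outside the convex hull of the vectors $(\zeta^t)_{\zeta\in\mathcal Z}$, $1\le t\le N^6$. Since $\mathcal Z$ is closed under conjugation, separation gives a real sum $v(t)=\sum_\zeta c_\zeta\zeta^t$ that is positive at all these $t$. Normalize it so that $\max|c_\zeta|=|c_{\zeta_0}|=1$. Then
$$N^5/2\ \ge\ \sum_tv(t)\ \ge\ \Big|\sum_tv(t)\zeta_0^{-t}\Big|\ \ge\ N^6-N^5/2,$$
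a contradiction. Some probability vector therefore annihilates every $\zeta\in\mathcal Z$. Convolve it with the uniform distribution on $\{0,\dots,N-1\}$ to obtain $\pi$. ∎

## 4.2 A covering identity

**Lemma 3.** *For every digital $W$ and integer $1\le J\le N^{1/2-\delta}$, there are finitely many positive integers $Q_i$ and real numbers $a_i$ such that*
$$\sum_ia_iP(Q_i)=I,\quad\sum_ia_i=1,\quad\sum_i(a_i)_+\le J,\quad\ln Q_i\le(1+o(1))\frac LJ. \tag{8}$$
*The error term is uniform in $J$. If $J\le N^{1/20}$, at most $J$ of the $a_i$ are positive.*

If all orders were prime, it would suffice to split them into $J$ groups. The proof shows that orders with several large prime factors can be handled at negligible extra cost.

*Proof.* Implied constants depend only on $\delta$. Put
$$\Lambda=L/J,\quad z=\lfloor\Lambda/\ln^2N\rfloor,\quad X=\sqrt{Nz},\quad y=\max(z,X/z),\quad k=\lceil4/\delta\rceil.$$
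For large $N$ we have $z\ge N^{\delta/2}$.

**Reduction to sets of primes:**
Let $G$ be the set of primes above $z$ that divide the order of $W$. For $d\in\mathcal O$, let $F(d)$ be the set of its prime factors in $G$. Let $\mathcal F$ consist of these sets and $\emptyset$. Write $\langle F\rangle=\prod_{p\in F}p$. By Lemma 1, every $F\in\mathcal F$ has $\langle F\rangle\le N^2\le z^k$, and so $|F|\le k$. Moreover,
$$m_X:=\#\{F\in\mathcal F:\langle F\rangle>X\}\le2\sqrt{N/z}\,\ln N. \tag{9}$$

For $U\subseteq G$, define the *test* $[U]$ to be the function $F\mapsto\mathbf 1\{F\subseteq U\}$. Its *weight* is $\sum_{p\in U}\ln q_p$. Let $Q(U)$ be the product of the $q_p$ with $p\le z$ or $p\in U$. Then $P(Q(U))$ acts on an eigenvector of order $d$ as multiplication by $[U](F(d))$. The primes up to $z$ add at most $2z\ln N=o(\Lambda)$ to $\ln Q(U)$.

It is enough to write the constant 1 on $\mathcal F$ as a combination of tests of weight at most $(1+o(1))\Lambda$, with positive coefficients summing to at most $J$. Evaluation at $\emptyset$ then gives $\sum a_i=1$.

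The *cost* of a combination is the sum of the absolute values of its coefficients. A test is *small* if $|U|=O(z)$, in which case its weight is $o(\Lambda)$. Since $[U][U']=[U\cap U']$, costs are submultiplicative, and a small test times any test is small.

We use two identities, valid on any family of subsets of $G$. Let $A$ be an interval of consecutive elements of $G$, and let $U$ be the union of the members of the family whose maximum lies in $A$. Then
$$\mathbf 1\{\max F\in A\}=[U]-[U\setminus A]. \tag{10}$$
Indeed, $U$ has no element above $A$, so a subset of $U$ meets $A$ exactly when its maximum is in $A$. Next, for any $U$ and $p$, put $U'=\{p'\in U:p'<p\}$. Then
$$\mathbf 1\{\max F=p,\ F\setminus\{p\}\subseteq U\}=[U'\cup\{p\}]-[U']. \tag{11}$$

**Step 1, families with few members:**
*On any family of $m$ subsets of $G$, each of size at most $k$, the constant 1 is a combination of small tests of cost $O(1+m/z)$.*

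Induct on the largest set size. The test $[\emptyset]$ is the indicator of the empty set. Call $p$ *heavy* if it is the maximum of $m_p\ge z$ members, and *light* otherwise.

For heavy $p$, apply the induction hypothesis to these members with $p$ removed, and then apply (11) to each test. This represents $\mathbf 1\{\max F=p\}$ at cost $O(m_p/z)$.

There are at most $m/z$ heavy primes. The light primes can therefore be cut greedily into at most $1+2m/z$ intervals of $G$, each containing the maxima of at most $2z$ members. Identity (10) handles each interval at cost 2, with $|U|\le2kz$. Adding these indicators proves the claim.

**Step 2, sets whose primes are all at most $y$:**
Let $\mathcal F'\subseteq\mathcal F$ consist of these sets. *The indicator of $\mathcal F'$ on $\mathcal F$ is a combination of small tests of cost at most*
$$N^{o(1)}\big(1+\sqrt N\,z^{-5/4}\big). \tag{12}$$

Divide $G\cap(z,y]$ into blocks $B_i$ according to the intervals $(iz,(i+1)z]$, $i\ge1$. The *pattern* of $F\in\mathcal F'$ is the set of indices of the blocks that it meets. The indicator of a pattern $S$ is
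$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Big[\bigcup_{i\in S'}B_i\Big].$$
It uses small tests and has cost at most $2^k$.

Let $g_1$ be the sum of these indicators over the distinct patterns of the sets $F\in\mathcal F'$ with $\langle F\rangle\le Xz^{1/4}$. Then $g_1=1$ on those sets. At most $2+X/z^2$ patterns have fewer than two indices. In every other pattern, the product of the indices is at most $Xz^{1/4}/z^2=\sqrt N z^{-5/4}$. For $u\ge1$, at most $u(1+\ln u)^{j-1}$ tuples of $j$ positive integers have product at most $u$. So the cost of $g_1$ is bounded by (12).

By Step 1 and (9), there is a combination $g_2$ of small tests that equals 1 on the members of $\mathcal F$ with $\langle F\rangle>X$. Its cost is $O(1+\sqrt Nz^{-3/2}\ln N)$.

To switch between $g_1$ and $g_2$, define
$$\nu(p)=\Big\lfloor\frac{4k\ln p}{\ln z}\Big\rfloor,\qquad\nu(F)=\sum_{p\in F}\nu(p),\qquad\psi(F)=\mathbf 1\Big\{\nu(F)\le\frac{4k\ln X}{\ln z}\Big\}.$$
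If $\psi(F)=0$, then $\langle F\rangle>X$. If $\psi(F)=1$, then $\langle F\rangle\le Xz^{1/4}$, because the roundings lose at most $k$ in total.

The function $\psi$ has cost $O(1)$. To see this, fix $\rho\in(0,1)$ and form a random set $U$ by including each $p$ independently with probability $\rho^{\nu(p)}$. The mean of $[U](F)$ is $\rho^{\nu(F)}$, so this function has cost 1. On $\mathcal F$, the values of $\nu$ lie in $\{0,\dots,4k^2\}$. Inverting the Vandermonde matrix of $4k^2+1$ fixed values of $\rho$ expresses $\psi$ with bounded coefficients.

The required combination is $[G\cap(z,y]]\cdot(\psi g_1+(1-\psi)g_2)$.

**Step 3, sets with a prime above $y$:**
Such a set is either a singleton or has $\langle F\rangle>yz\ge X$. Define heavy and light primes above $y$ as in Step 1, using the family $\mathcal F$. At most $2m_X$ members have such a heavy maximum. Hence there are $h\le2m_X/z$ heavy primes. By Step 1 and (11), their indicators are combinations of small tests of total cost $O(m_X/z)$.

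Define the *load* of a light prime $p>y$ as the weight of the union of the members with maximum $p$. Each load is at most $2kz\ln N=o(\Lambda)$. By Lemma 1 and (9), the loads sum to at most
$$\sum_p\ln q_p+2km_X\ln N\le(1+o(1))L.$$
For any integer $J'\ge1$, we can thus cut the light primes greedily into at most $J'$ consecutive runs, each of load at most $(1+o(1))L/J'+o(\Lambda)$. Cutting also at the heavy primes gives at most $J'+h$ intervals of $G$. By (10), each interval contributes one test with coefficient $+1$ and one with coefficient $-1$. Both have weight at most the load of the run.

**Completing the count:**
Suppose first that $z\ge N^{2/5}$, which includes the case $J\le N^{1/20}$. Then $y=z$ and $\mathcal F'=\{\emptyset\}$. By (9), there are no heavy primes. Use $[\emptyset]$ in place of Step 2, and take $J'=J$. If $G$ is nonempty, the negative test of the first interval is $[\emptyset]$, and the two cancel. At most $J$ positive terms remain, each with coefficient 1.

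Suppose instead that $z<N^{2/5}$. Then $J\ge N^{1/10-o(1)}$. Let $R$ be the sum of $h$, the cost of Step 2, and the cost of the heavy primes. We have $R\le N^{o(1)}(1+Jz^{-1/4})=o(J)$. Taking $J'=J-\lceil R\rceil$ proves (8). ∎

## 4.3 Limits for real codes and linear readout

**Proof of Theorem 1:**
Let $\|\Phi\|=1$. Since $W$ is orthogonal, each $P(Q)$ is an orthogonal projector. We claim that there is an integer $Q$ with
$$\|P(Q)\Phi\|^2>\epsilon,\qquad\ln Q\le(1+o(1))\epsilon L. \tag{13}$$

If $\epsilon\le1/\ln N$, apply Lemma 3 with $J=\lceil1/\epsilon\rceil-1$. Since $\sum_ia_i\|P(Q_i)\Phi\|^2=1$, some $Q_i$ has $\|P(Q_i)\Phi\|^2\ge1/J>\epsilon$.

If $\epsilon>1/\ln N$, take $J=\lceil\ln^2N\rceil$. By (8), every order $d\in\mathcal O$ divides one of the at most $J$ numbers $Q_i$ with $a_i>0$. Assign each order to one such number, forming $J$ groups, some possibly empty. The $\lfloor\epsilon J\rfloor+1$ groups that carry the most energy of $\Phi$ together carry more than $\epsilon$. The product of their $Q_i$ satisfies (13).

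By Lemma 2, $\|P(Q)\Phi\|^2$ is an average of the overlaps $c(tQ)$ with $1\le t\le N^7$. Hence $T_\epsilon\le N^7Q$. Since $\epsilon L\ge N^\delta$, the factor $N^7$ is absorbed in the error term. ∎

**Proof of Theorem 3:**
Apply Lemma 3 with $J=n$, and expand each projector by Lemma 2. Moving the negative terms to the other side gives
$$\Phi+\sum_{K=1}^Tu_KW^K\Phi=\sum_{K=1}^Tv_KW^K\Phi,\qquad T=N^7\max_iQ_i, \tag{14}$$
where
$$0\le u_K,v_K\le n/N\le1,\qquad\sum_Ku_K\le n-1,\qquad\sum_Kv_K\le n.$$
For an integer $j$, the polytope $\{v\in[0,1]^T:\sum v_K\le j\}$ is the convex hull of the indicator vectors of sets of size at most $j$.

Suppose that $M>T$. The left side of (14) is then a convex combination of admissible states with an event at lookback 0. The right side is a convex combination of admissible states without one. No linear threshold separates these two classes. Thus $M\le T$, and $\ln T\le(1+o(1))L/n$. ∎

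**Proof of the Corollary:**
Use (13) with $\epsilon=2/n$. The sequence with ones at $0,Q,\dots,(n-1)Q$ produces a state whose projection by $P(Q)$ is $nP(Q)\Phi$. Its squared norm exceeds $2n$. Hence $M\le(n-1)Q$, so $\ln M\le(2+o(1))L/n$. Squaring gives the claim. ∎

## 4.4 The horizon for bipolar codes

For $0\le\mu<1$ and $t>0$, put
$$A_\mu(t)=\max_{m\in\mathbb Z_{\ge0}}\big(\mu mt-(mt-1)_+\big).$$
The expression is concave in $m$, and its maximum occurs at $m=\lfloor1/t+\mu\rfloor$. Summing its positive increments gives
$$A_\mu(t)=\sum_{j\ge1}\big(\mu t-(jt-1)_+\big)_+ .$$
The graph of the $j$th term is a triangle with base $1/(j-\mu)$ and height $\mu/j$. Consequently,
$$\int_0^\infty A_\mu(t)\,dt=\frac{H(\mu)}2,\qquad\int_0^\infty t\lfloor1/t+\mu\rfloor\,dt=\sum_{j\ge1}\frac1{2(j-\mu)^2}=\frac{H'(\mu)}2. \tag{15}$$
Both integrands are bounded and Riemann integrable, with bounded support. For any such function $g$, the prime number theorem gives
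$$\sum_pg(p/\theta)=\Big(\int_0^\infty g+o(1)\Big)\frac\theta{\ln\theta}\qquad(\theta\to\infty). \tag{16}$$

**Upper bound in Theorem 2:**
Let $Q_0$ be the product of $p^{\lfloor\log_pN\rfloor}$ over $p\le\sqrt N$, multiplied by all primes above $\sqrt N\ln^2N$ that divide a cycle length. There are at most $\sqrt N/\ln^2N$ primes of the second kind, so $\ln Q_0=O(\sqrt N)$.

Let $N_0$ count the neurons on cycles whose length divides $Q_0$. Every other cycle length divides $pQ_0$ for a unique prime $p\in(\sqrt N,\sqrt N\ln^2N]$. Let $N_p$ count the neurons on those cycles. It is a multiple of $p$.

For a bipolar code, $\|P(Q)\Phi\|^2$ is at least the number of neurons fixed by $W^Q$. If that number exceeds $\epsilon N$, Lemma 2 gives $T_\epsilon\le N^7Q$. We may therefore assume $N_0\le\epsilon N$. Let $\kappa$ be maximal such that $N_0$ and the $\kappa$ largest $N_p$ sum to at most $\epsilon N$. Multiplying $Q_0$ by the primes of the $\kappa+1$ largest $N_p$ gives
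$$\ln T_\epsilon\le O(\sqrt N)+(\tfrac12+o(1))\kappa\ln N. \tag{17}$$

Let $\theta$ be the $(\kappa+1)$th largest $N_p$, so that $\theta>\sqrt N$. By the definition of $\kappa$,
$$N_0+\kappa\theta+\sum_p(N_p-\theta)_+\le\epsilon N.$$
Subtracting $\mu N=\mu N_0+\mu\sum_pN_p$ yields
$$\kappa\theta\le(\epsilon-\mu)N+\theta\sum_pA_\mu(p/\theta).$$
Write $\theta=uL$. For each fixed $\mu\in[0,\epsilon]$, equations (15) and (16) give
$$\frac{\kappa\ln N}L\le\frac{\epsilon-\mu}u+(H(\mu)+o(1))\,u. \tag{18}$$

It suffices to consider subsequences on which $u$ converges in $[0,\infty]$. If $u\to0$, take $\mu=\epsilon$. If $u\to\infty$, use $\kappa\theta\le\epsilon N$ directly. In both cases the left side of (18) tends to zero. If $u\to u_0\in(0,\infty)$, choose $\mu$ with $\epsilon-\mu=u_0^2H(\mu)$. The right side then tends to $2\sqrt{(\epsilon-\mu)H(\mu)}\le2b(\epsilon)$. Now (17) proves the bound.

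**Construction for Theorem 2:**
Let $\mu\in(0,\epsilon)$ attain the maximum in (4). Then $H(\mu)=(\epsilon-\mu)H'(\mu)$, and so $b(\epsilon)=(\epsilon-\mu)\sqrt{H'(\mu)}$.

For each odd prime $p$, use $\lfloor\theta/p+\mu\rfloor$ cycles of length $p$, each carrying the Legendre code. Let $N_p$ be their total length. By (15) and (16), we can choose $\theta=(1-o(1))L/\sqrt{H'(\mu)}$ so that the cycles fit in the network and leave $o(N)$ neurons over. Make those neurons fixed points with code entry $+1$. The same equations give
$$\sum_p(N_p-\theta)_+=\mu N-\frac{H(\mu)}{H'(\mu)}N+o(N)=(2\mu-\epsilon+o(1))N.$$

There are $O(\theta\ln\theta)=o(N)$ prime cycles. By (3), uniformly in $K$,
$$c(K)=\frac1N\sum_{p\mid K}N_p+o(1).$$
Fix $0<\beta<b(\epsilon)$ and let $1\le K\le e^{\beta L}$. Counting the primes below $\sqrt N/\ln N$ separately shows that $K$ has at most $(2\beta+o(1))L/\ln N$ distinct prime factors. Since $N_p\le\theta+(N_p-\theta)_+$,
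$$-o(1)\le c(K)\le\frac{2\beta}{\sqrt{H'(\mu)}}+2\mu-\epsilon+o(1).$$
The right side is below $\epsilon$ for large $N$. Letting $\beta$ increase to $b(\epsilon)$ completes the proof. ∎

## 4.5 Derivations for random sequences

Fix a lookback $K$, and let $t$ be uniform on the other $M-1$ times. The number of these times with $d\mid t-K$ is $\lfloor K/d\rfloor+\lfloor(M-1-K)/d\rfloor$. Hence
$$\frac1d-\frac2{M-1}\le\Pr(d\mid t-K)\le\frac1d. \tag{19}$$
Expanding the product and using the upper bound gives, for any $u_p\ge0$,
$$\mathbb E\prod_p\big(1+u_p\mathbf 1\{p\mid t-K\}\big)\le\prod_p(1+u_p/p). \tag{20}$$

Given whether $K\in E$, the other events are a sample without replacement. Exponential moments of a sum over such a sample are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). We use this comparison in all the tail bounds below.

**Recovery in Theorem 4(a):**
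Use threshold $r$ in the prime-cycle network. No event is missed. Apply (20) with $1+u_p=p_0/n>1$. Its right side is at most $e^{r/n}$. By Markov's inequality, a false alarm at a given $K$ has probability at most $(en/p_0)^r$. By (2), this equals $\exp(-(1-2\alpha+o(1))L)$. A union bound over the $M$ times proves recovery.

**Converse in Theorem 4(a):**
We count the possible states. Let $Q_0=\prod_{p\le2\sqrt N}q_p$, so that $\ln Q_0=O(\sqrt N)$. By (7), an order $d\in\mathcal O$ that does not divide $Q_0$ has the form $d=pm$, where $p>2\sqrt N$ and $m$ has no prime factor above $2\sqrt N$. For such an order,
$$\ln m\le\varphi(m)\le\varphi(d)/\sqrt N.$$
For each prime $p>2\sqrt N$ that occurs, let $\ell_p$ be the least common multiple of the orders divisible by $p$. Then (7) gives $\sum_p\ln(\ell_p/p)\le\sqrt N$.

The component of (1) in an eigenspace of order $d$ depends only on the multiset of event times modulo $d$. So the state is determined by the multisets modulo $Q_0$ and modulo each $\ell_p$. Since $\ell_p>n$, the number $\mathcal N$ of states satisfies
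$$\mathcal N\le Q_0^n\prod_p\binom{\ell_p+n-1}n\le Q_0^n\prod_p(2e\ell_p/n)^n.$$
If $j$ primes occur in this product, Lemma 1 and concavity give
$$\frac{\ln\mathcal N}n\le O(\sqrt N)+j\ln\frac{3N}{jn}\le(1-2\alpha+o(1))L.$$
The last step uses that the middle expression increases with $j$ up to $3N/(en)$.

A decoder has at most $\mathcal N$ possible lists. A fixed list contains at least $i$ events with probability at most $\binom ni(n/M)^i\le(n^2/M)^i$. Take
$$i=\lceil n(1-2\alpha+\gamma)L/\ln M\rceil.$$
If $i>n$, claim (6) is trivial. Otherwise $\ln n=o(\ln M)$, and
$$\mathcal N\,(n^2/M)^i\le\exp(-(\gamma-o(1))nL)\to0.$$
This proves (6).

**Recovery in Theorem 4(b):**
Use one Legendre cycle for each prime $p\equiv3\pmod4$, in increasing order, until the next does not fit. Make the remaining neurons fixed points with code entry $+1$. By the prime number theorem for progressions, these primes are $O(L)$, there are $O(\sqrt{N/\ln N})$ of them, and their sum is $(1-o(1))N$.

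By (3), the VSA readout at $K$ equals a known constant plus $\sum_{t\in E}Z(t-K)$, where
$$Z(j)=\sum_p(p+1)\mathbf 1\{p\mid j\},\qquad Z(0)=(1+o(1))N.$$
Put $\bar Z=\sum_p(p+1)/p=O(\sqrt{N/\ln N})$ and $\eta=1-\gamma/4$. Report an event when the sum is at least $n\bar Z+\eta N$.

For false alarms, take $\tau=\eta/n$. Since $\alpha>1/2$, we have $\tau(p+1)\to0$ uniformly in $p$. Equation (20) gives
$$\mathbb Ee^{\tau Z(t-K)}\le\exp\Big(\sum_p\frac{e^{\tau(p+1)}-1}p\Big)\le\exp\big(\tau\bar Z+(1+o(1))\tau^2N/2\big).$$
A false alarm at a given $K$ therefore has probability at most $\exp(-(\eta^2-o(1))N/2n)$. Since $\eta^2>1-\gamma$, the union bound over $K$ tends to zero.

For misses, write $Z=Z(t-K)$. Equation (19) and $M\ge N$ give
$$(n-1)\mathbb EZ\ge n\bar Z-o(N),\qquad\mathbb EZ^2\le\bar Z^2+\sum_p\frac{(p+1)^2}p\le2N.$$
For large $N$, a miss requires the other $n-1$ contributions to fall at least $\gamma N/5$ below their mean. Since $Z\ge0$, every $\sigma>0$ satisfies $\mathbb Ee^{-\sigma Z}\le\exp(-\sigma\mathbb EZ+\sigma^2N)$. Optimizing $\sigma$ bounds the probability of a given miss by $\exp(-\gamma^2N/100n)$. As $\alpha<1$, the union bound over the $n$ events tends to zero.

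**Converse in Theorem 4(b):**
The state of a permutation network is determined by the number of events in each residue class of each cycle. These are $N$ integers between 0 and $n$. Recovery therefore has probability at most
$$(n+1)^N\Big/\binom Mn\le(n+1)^N(n/M)^n.$$
This tends to zero when $\ln M\ge(N/n)\ln N$ and $\alpha<1$. ∎

# References

Bailey, J., Iwen, M. A., and Spencer, C. V. (2012). On the design of deterministic matrices for fast recovery of Fourier compressible functions. *SIAM Journal on Matrix Analysis and Applications*, 33.

Charles, A. S., Yap, H. L., and Rozell, C. J. (2014). Short-term memory capacity in networks via the restricted isometry property. *Neural Computation*, 26.

Charles, A. S., Yin, D., and Rozell, C. J. (2017). Distributed sequence memory of multidimensional inputs in recurrent networks. *Journal of Machine Learning Research*, 18.

Clarkson, K. L., Ubaru, S., and Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

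Eppstein, D., Goodrich, M. T., and Hirschberg, D. S. (2007). Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM Journal on Computing*, 36.

Fiete, I. R., Burak, Y., and Brookings, T. (2008). What grid cells convey about rat location. *Journal of Neuroscience*, 28.

Frady, E. P., Kleyko, D., and Sommer, F. T. (2018). A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 30. arXiv:1803.00412.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Iwen, M. A. (2010). Combinatorial sublinear-time Fourier algorithms. *Foundations of Computational Mathematics*, 10.

Kanerva, P. (2009). Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. *Cognitive Computation*, 1.

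Kymn, C. J., Kleyko, D., Frady, E. P., Bybee, C., Kanerva, P., Sommer, F. T., and Olshausen, B. A. (2025). Computing with residue numbers in high-dimensional representation. *Neural Computation*, 37.

Landau, E. (1903). Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 5.

Levitt, G., and Nicolas, J.-L. (1998). On the maximum order of torsion elements in GL(n, Z) and Aut(Fₙ). *Journal of Algebra*, 208.

Plate, T. A. (2003). *Holographic Reduced Representation*. CSLI Publications.

Thomas, A., Dasgupta, S., and Rosing, T. (2021). A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research*, 72.
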